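# THE TIME TRANSPORTATION PROBLEM WITH RANDOMLY PERTURBED DATA: A SUPERPOLYNOMIAL LOWER BOUND FOR SZWARC'S METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a system $(T,M)$ consist of an $m\times n$ matrix $T=\{t_{ij}\}$ of times and of positive supplies and demands $M=(a_1,\dots,a_m;b_1,\dots,b_n)$ with equal sums. A *solution* is a matrix $X=\{x_{ij}\}$ such that

$$\sum_j x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge 0. \tag{1}$$

The *time transportation problem* (TTP) asks for a solution whose last delivery arrives as early as possible, that is, for one minimizing

$$t_X=\max\{t_{ij}: x_{ij}>0\}. \tag{2}$$

W. Szwarc ([16]) solves the TTP by passing from basis to basis. He takes the basic cell of greatest time and, among the faster cells whose entry would lower the amount shipped there, brings in the fastest. To exclude cycling he adds one small number $\varepsilon$ to every supply and $m\varepsilon$ to the last demand. He proves that the number of iterations is finite. The TTP itself reduces to a logarithmic number of maximum flow problems (see [13]). Our subject is the number of iterations of Szwarc's method, whose choice of cell is an early form of R. G. Bland's rule ([3]).

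Exponentially long runs of the simplex method were constructed by V. Klee and G. J. Minty ([11]), for networks by N. Zadeh ([18]), and for Bland's rule by D. Avis and V. Chvátal ([2]). For a nondegenerate TTP such examples must be delicate. Every amount in a basic solution is a difference between a sum of supplies and a sum of demands, and a long run needs very small differences of this kind.

For instance, let $m=n=N$, let the times be distinct, and let $M$ consist of integers not exceeding $6N$. Apply Szwarc's perturbation at the outset with $\varepsilon=1/(N+1)$. All basic amounts are then positive multiples of $\varepsilon$. Hence the slowest basic cell leaves for good after $O(N^2)$ iterations, and the method stops after $O(N^4)$.

One might therefore expect small random errors in the data to destroy long runs. This is the viewpoint of the smoothed analysis of D. A. Spielman and S.-H. Teng ([15]). For flows with perturbed costs, T. Brunsch et al. ([5]) proved a polynomial upper bound for successive shortest paths, and K. Cornelissen and B. Manthey ([7]) proved a polynomial lower bound for the network simplex method. Superpolynomial smoothed lower bounds are known for other algorithms: L. Michel and A. Scott ([12]) gave one for a local search for cuts, and M. Christ and M. Yannakakis ([6]) gave one for policy iteration. The examples of [6] survive *every* small perturbation, which the bound $O(N^4)$ rules out here. We know of no earlier superpolynomial lower bound for a network simplex rule with randomly perturbed supplies.

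This paper shows that the expectation is false (Theorem 4).

*There is $c>0$ such that for every large $N$ some $N\times N$ system, with integer supplies and demands between $0$ and $6N$, has the following property. Add independent uniform numbers from $[0,1]$ to the supplies and their sum to the last demand. Then with probability at least $1-N^{-c}$ Szwarc's method, started by the minimum row method, makes at least $2^{N^c}$ iterations.*

The other demands and the times may be perturbed as well. We deduce similar bounds for Gaussian errors of standard deviation $N^{-2}$ in $M$, and for Bland's rule in the classical transportation problem with unperturbed costs. The matrix $T$ is specially built and $c$ is small. Nothing is claimed about times in random order.

The errors destroy any small differences prepared in advance, so we make the method produce its own. It executes a program which measures the random supplies, searches exhaustively for sets with nearly equal sums, and assembles these sets in the basis. Differences of size $2^{-j}$ sustain a search of length $2^{\Omega(j)}$, and such searches yield differences of size $2^{-j-1}$. That simplex rules can count and evaluate circuits on exactly prescribed data is known from [1], [8] and [9].

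**2. Definitions and theorems.** We regard rows and columns as *vertices* and cells as edges, so that a basis is a spanning tree. Row $i$ has *weight* $a_i$ and column $j$ has weight $-b_j$. The system is *nondegenerate* if no proper nonempty set of vertices has total weight zero. Assume this, and assume that the times are distinct.

Let $(s,d)$ be the slowest basic cell. Its removal leaves two trees, the *sides*: $S$ with root $s$ and $Z$ with root $d$. The *load* of a vertex is the absolute value of the total weight of the vertex and its descendants. It equals the amount in the cell joining the vertex to its parent, and it equals $x_{sd}$ for the two roots. A cell is *active* if its row is in $S$, its column is in $Z$, and its time is less than $t_{sd}$. In the notation of [16] these are the cells of $\Psi$ outside $\Pi$. One iteration now reads as follows.

(3) *Take the fastest active cell $(p,q)$. The candidates are the rows on the path from $p$ to $s$ and the columns on the path from $q$ to $d$, ends included. If a root has the least load among the candidates, $(s,d)$ leaves the basis. Otherwise the candidate of least load is cut from its parent and passes with its descendants to the other side, where they are attached by $(p,q)$.*

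Indeed, the loads of the candidates are the amounts that decrease around the cycle. Each iteration lowers $x_{sd}$, so no basis recurs.

We first study an idealization of (3). A *game* consists of rows and columns arranged in layers, and of an ordered list of cells, each joining two different layers. The top layer consists of *outer rows*, whose sides are prescribed and never change. The remaining vertices are *inner*. At the start the inner rows are in $S$, the inner columns are in $Z$, and none has a parent.

A *move* takes the first active cell of the list, that is, the first with row in $S$ and column in $Z$. Its lower end becomes a child of its higher end and changes side together with its descendants. Every game ends. Indeed, a move takes a row out of $S$ or a column out of $Z$, and otherwise affects only lower layers.

A *question of order $k$* gives residues $y_0,y_1,\dots,y_{2k}$ modulo $2^k$ and asks whether $y_0$ is the sum of some of $y_1,\dots,y_{2k}$. If it is, $2k$ further questions find the subset.

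THEOREM 1. *There is a positive integer $C$ such that for every $k\ge1$ there is a game $\Gamma_k$ with $k^{O(1)}$ vertices and an inner row $o$, having the following properties.*

(a) *The sides of the outer rows can encode any question of order $k$. The game then has at least $4^k$ moves, and $o$ acquires a parent if and only if the answer is yes.*

(b) *The inner vertices have integer exponents $1\le e(v)\le Ck$ such that, if their weights satisfy*

$$\tfrac14\,2^{-e(v)}\le |w(v)|\le 4\cdot2^{-e(v)}, \tag{4}$$

*then $\sum|w(v)|<1$ and each $|w(v)|$ exceeds four times the sum of $|w|$ over all lower layers.*

Proof. The upper part of the game is a *counter* with $\ell=2k$ levels. Level $i$ has two rows $r_i^\sigma$ and four columns $c_i^{\sigma\tau}$, where $\sigma,\tau\in\{0,1\}$. The rows of level $i$ form a layer, its columns form the next layer, and then comes level $i+1$. The rows $r_{\ell+1}^0\in Z$ and $r_{\ell+1}^1\in S$ are outer. The cells of level $i$ are of three kinds:

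$$\text{ascending: }(r_i^\sigma,c_i^{\sigma\tau}),\qquad \text{slow: }(r_{i+1}^{\tau},c_i^{\sigma\tau}),\qquad \text{quick: }(r_{i+1}^{1-\tau},c_i^{\sigma\tau}).$$

Below the counter lies a *circuit*. The relation $\sum u_iy_i\equiv y_0 \pmod{2^k}$, with $u_i\in\{0,1\}$, is computed by a tree of adders of polynomial size and depth $O(\log^2 2k)$. Push the negations to the inputs, and insert gates with one input so that the layers alternate AND, OR, …, AND.

Let "true" mean "lies in $Z$". The literal $u_i=\sigma$ is the row $r_i^\sigma$. The bits of the $y_i$ and their negations are outer rows. An AND gate is a column and an OR gate is a row. Each gate lies below its inputs and is joined to each of them by a cell. The row $o$ forms the lowest layer and is joined to the last gate.

The list begins with all quick cells. Then come the cells of the circuit, and then the cell of $o$. It ends with the following groups, for $i=1,\dots,\ell$ in turn: the ascending cells of level $i$ with $\sigma=0$, the slow ones with $\sigma=0$, the ascending ones with $\sigma=1$, the slow ones with $\sigma=1$.

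Moves in the circuit and of $o$ do not affect the counter, so we ignore them for the moment. Call a position *calm* if no quick cell is active. Call level $i$ *$\tau$-ready* if $c_i^{0\tau}$ and $c_i^{1\tau}$ are children of $r_{i+1}^{1-\tau}$ and neither has a child. Quick moves preserve this property.

The opening quick moves put each $c_i^{\sigma\tau}$ under $r_{i+1}^{1-\tau}$, except that the two columns $c_\ell^{\sigma1}$ stay in $Z$. We regard these as children of $r_{\ell+1}^0$. All levels are now 1-ready. From here on every column of level $i$ is a child of a row of level $i+1$. Every row of level $i$ is either a child of one of its two columns or lies in $S$ without a parent.

We prove the following claim by induction on $i$. Suppose that $r_{i+1}^{1-\tau}\in Z$ and $r_{i+1}^\tau\in S$, that level $i$ is $\tau$-ready, that the lower levels are 1-ready, and that no quick cell of a higher level is active. Then moves of levels at most $i$ lead to a position in which these levels lie in $S$, level $i$ is $(1-\tau)$-ready, and the lower levels are 1-ready. In each calm position on the way, each of these levels has at most one row in $Z$. Each of the $2^i$ choices of one row per level occurs as the set of their rows in $Z$ in some calm position.

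For $i=0$ there is nothing to prove. For $i\ge1$, the quick moves leave both columns $c_i^{\sigma,1-\tau}$ in $S$, hence under $r_{i+1}^\tau$. Both rows of level $i$ are then in $S$, and so are all lower levels. The order of the list now forces this sequence:

1. $r_i^0$ passes under $c_i^{0\tau}$, and the claim applies to $i-1$ with $\tau=1$.
2. $c_i^{0\tau}$ passes under $r_{i+1}^\tau$ and brings $r_i^0$ back to $S$.
3. $r_i^1$ passes under $c_i^{1\tau}$, and the claim applies to $i-1$ with $\tau=0$.
4. $c_i^{1\tau}$ passes under $r_{i+1}^\tau$ and brings $r_i^1$ back to $S$.

This proves the claim. With $i=\ell$ and $\tau=1$ it gives at least $2^\ell=4^k$ moves.

If no cell of the circuit is active, every gate has the correct value. For an OR gate with an input in $Z$ must then lie in $Z$. An OR gate with all inputs in $S$ lies in $S$, because it is a child of an input or has never moved. AND gates are symmetric.

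Thus $o$ moves exactly if the circuit is true in some calm position. Every assignment $u$ occurs in a calm position. Conversely, the true literals of a calm position extend to an assignment, and the circuit is monotone. This proves (a).

For (b), it suffices that the exponent fall, from one layer to the next, by a constant plus the binary logarithm of the size of the lower layer. The counter needs a total fall of $O(k)$ and the circuit one of $O(\log^3 2k)$. This completes the proof.

The next theorem uses the blockwise elimination of A. Blum, A. Kalai and H. Wasserman ([4]) and D. Wagner ([17]); see also [10]. We give the proof in the form needed here.

THEOREM 2. *Fix an integer $J\ge0$. There is a procedure which, given a target and $(2k+1)^J-1$ residues modulo $2^{Jk}$, seeks a subset whose sum is the target. It uses $k^{O(1)}$ operations and questions of order $k$. If the residues are independent and uniform, then for each target it fails with probability at most $(2k+1)^J2^{1-k}$.*

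Proof. For $J=0$ take the empty set. For $J\ge1$ divide the numbers into $2k$ *leaders* and $2k+1$ blocks of size $(2k+1)^{J-1}-1$. Working modulo $2^{(J-1)k}$, use one block to reach the target and each other block to cancel one leader.

We obtain $2k$ sums divisible by $2^{(J-1)k}$, each containing its own leader. The top $k$ bits of the leaders have not been examined, so the quotients are independent and uniform modulo $2^k$. Their $4^k-1$ nonempty subset sums are uniform and pairwise independent. By Chebyshev's inequality they miss the residue still required with probability at most $2^k/(4^k-1)\le2^{1-k}$. If they do not miss it, questions of order $k$ find the subset.

The failure probabilities therefore satisfy $f_0=0$ and $f_J\le(2k+1)f_{J-1}+2^{1-k}$, which gives the bound.

A *balance* is a finite set of *tokens* together with an integer $\beta_0$. Each token has an integer *base* $\alpha\ge0$ and a weight $a$ uniform on $[\alpha,\alpha+1]$. The weights are independent. Let $\beta$ be any fixed number with $|\beta-\beta_0|\le1$. The *excess* of a set $U$ of tokens is $a(U)-\beta$, where $a(U)$ is its total weight. A *comparison* tells whether the excess of a given set is negative. The procedure below has no other access to the weights or to $\beta$.

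THEOREM 3. *Fix an integer $J\ge3$, and let $g=g(L)$ be a positive integer bounded by a polynomial in $L$. For large $L$ there are a balance, whose size, bases and $\beta_0$ are $L^{O(1)}$, and a deterministic procedure of $L^{O(1)}$ operations, which works in rounds $j=1,\dots,L$. Round $j$ uses comparisons and questions of order $\lfloor j/J\rfloor$ (none if $j<J$).*

*With probability at least $1-1/(Lg)$ the following holds after every round $j$. For each integer $1\le i\le j-3$ and each sign, the procedure finds by comparisons a set whose excess has this sign and has absolute value between $\frac14 2^{-i}$ and $4\cdot2^{-i}$.*

Proof. Put

$$P=L^J,\qquad h=100P,\qquad F=2LP^4,\qquad H=(20LgFh)^2,\qquad \beta_0=3H.$$

The tokens form two *kits*, each of which serves to measure the other. A kit has $4H$ *steps* of base 1. For each round it also has $2P^4$ *fresh* tokens of base 0 and $H^3$ *probes*, namely $H^2$ of each base $0,1,\dots,H-1$.

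A *switch of level $i$* is a pair $(A,A')$ of disjoint sets, each of at most $P$ fresh tokens of round $i$, whose *value* $a(A)-a(A')$ lies in $[2^{-i-1},2^{1-i}]$. To turn it *on* or *off* means to use $A$ or $A'$ respectively. After round $j$ each kit is to have eight disjoint switches of each level $1,\dots,j$. It is also to have a rational estimate $\hat a$ for each step and each fresh token of these rounds, with

$$|\hat a-\theta a|\le 2^{-j}/\sqrt H. \tag{5}$$

Here $\theta\in[0.9,1.1]$ is common to the kit. It may change from round to round and is unknown to the procedure. Before round 1 we give each step the estimate $3/2$ and put $\theta=1$.

*Filling.* Suppose round $j\ge0$ is complete. Let $V$ be a set of probes or of tokens of the other kit, with $y=a(V)\le H+2$. Add to $V$ all switches of our kit, turned off. The excess is negative. Add steps in a fixed order, stopping before the first one that would make it nonnegative. The excess is now at least $-2$.

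Next go through the switches level by level, and turn each one on if the excess stays negative. If the excess is at least $-2^{2-i}$ before level $i$, one of its eight switches is refused. So the excess is at least $-2^{1-i}$ afterwards. The set $W(y)$ of added tokens depends on $V$ only through $y$, and

$$-2^{1-j}\le y+a(W(y))-\beta<0. \tag{6}$$

This gives the sets required in the theorem. Take a switch $(A,A')$ of level $i\le j-3$ from the other kit. For a positive excess, fill $V=A'$ and then replace $A'$ by $A$. For a negative one, fill $V=A$ and then replace $A$ by $A'$.

*Measuring in round $j$.* Using the switches and estimates of round $j-1$, put

$$R(y)=-\hat a(W(y)),\qquad E(y)=R(y)-\theta y,\qquad \eta=2^{3-j}.$$

By (6), $|E(y)-E(y')|$ is at most $2^{2-j}\theta$ plus the errors $|\hat a-\theta a|$ of the tokens in which $W(y)$ and $W(y')$ differ. For $|y-y'|\le2$ they differ in at most two steps and $F$ fresh tokens. In any case they differ in at most $5H$ tokens. For $j\ge2$, (5) therefore gives

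$$|E(y)-E(y')|\le\eta\quad\text{if }|y-y'|\le2,\qquad |E(H)-E(0)|\le2^{-j}H^{2/3}. \tag{7}$$

For $j=1$ there are no switches, and the first bound holds because $2+2\cdot\frac12\le4$. The second holds except with probability $e^{-\Omega(H^{1/3})}$, by Hoeffding's inequality applied to all sets of consecutive steps.

Let $z\le2$ be the weight of a step of the other kit, or of one of its fresh tokens of rounds at most $j$. Its new estimate is the mean of $R(y+z)-R(y)$ over the weights $y$ of our probes of round $j$. Both terms are obtained by filling. (Averaging over such random offsets is known as dithering; see [14].) Given all weights other than those of these probes, the expectation of the estimate is

$$\frac1H\int_0^H\big(R(y+z)-R(y)\big)\,dy=\theta z+\frac1H\int_0^z\big(E(H+y)-E(y)\big)\,dy.$$

By (7) this is within $4\eta/H$ of $\theta'z$, where

$$\theta'=\theta+\big(E(H)-E(0)\big)/H.$$

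The $H^3$ terms of the mean are independent and lie within $\eta$ of $\theta z$. By Hoeffding's inequality the mean is within $\eta/H$ of its expectation, except with probability $2e^{-H/2}$.

Since $5\eta/H\le2^{-j}/\sqrt H$, the other kit now satisfies (5) with the factor $\theta'$. We do this in both directions, each time using the old estimates. By (7) the factors stay within $H^{-1/3}$ of 1 through all rounds. They do not depend on the fresh tokens of the current round.

*New switches in round $j$.* Let $j_0$ be a large constant depending on $J$. If $j<j_0$, take eight fresh tokens with estimates in $[0.7,1.5]\cdot2^{-j}$. They exist except with probability $e^{-\Omega(P)}$, and each of them, with $A'=\emptyset$, is a switch.

Let $j\ge j_0$, $k=\lfloor j/J\rfloor$ and $\gamma=2^{-j}/h$. For a fresh token of round $j$ put $Y=\lfloor\theta a/\gamma\rfloor$, where $\theta$ is the new factor of its kit. The procedure uses $\lfloor\hat a/\gamma\rfloor$. By (5) this equals $Y$ except with probability $3h/\sqrt H$. We count any disagreement as a failure and argue with the numbers $Y$. Given $\theta$ they are independent, and each is uniform modulo $2^{Jk}$ up to total variation distance $2^{Jk}\gamma/\theta\le1/(90P)$.

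For each $\sigma\in\{0,h\}$ form $P^3$ disjoint batches of $(2k+1)^J\le P$ tokens. In a batch set one number $Y_0$ aside, and apply Theorem 2 to the others with target $\sigma-Y_0$. For large $j_0$ this succeeds with probability at least $3/4$. Together with $Y_0$ it gives a set with

$$\sum Y=\sigma+\kappa\,2^{Jk},$$

where the integer $\kappa$ is $O(P^2)$, because $1/\gamma\le2^Jh\,2^{Jk}$.

The outcome, either $\kappa$ or failure, is the same function of $Y_0-\sigma$ and of the other numbers for both values of $\sigma$. The laws of $Y_0$ and $Y_0-h$ are at total variation distance at most $2^{-j}/\theta\le1/4$. Hence some value of $\kappa$ has probability $\Omega(P^{-2})$ in both kinds of batch.

Except with probability $e^{-\Omega(P)}$, we can therefore choose eight batches of each kind with a common $\kappa$. Pair them. For each pair of resulting sets $A,A'$ the sums of $Y$ differ by exactly $h$, so that

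$$\big|\theta\,(a(A)-a(A'))-2^{-j}\big|\le P\gamma=2^{-j}/100.$$

These pairs are the eight switches of level $j$.

Disagreements in rounding have total probability at most $6Fh/\sqrt H=0.3/(Lg)$. All other failures together have probability $e^{-\Omega(L)}$. The estimates have $L^{O(1)}$ bits, since each round multiplies their denominator by $H^3$. This completes the proof.

**3. Method of constructing the system.** Let $L$ be large. The system is built in five steps. By the *base* of a vertex we mean its supply or demand before the perturbation.

1\. *The program.* Put $J=C+4$. For every $1\le k\le L/J$ and every inner vertex $v$ of $\Gamma_k$ take a balance from Theorem 3, with $g$ equal to the number of these vertices. Run all their procedures side by side, round by round.

If round $j$ asks questions of order $k\ge1$, then $Ck\le j-4$. So after round $j-1$ we can find, in the balance of each inner vertex $v$ of $\Gamma_k$, a set $U_v$ whose excess $w(v)$ satisfies (4). We take $w(v)$ positive for a row and negative for a column.

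Write the whole computation as a fixed sequence of $L^{O(1)}$ instructions on bits, as in the usual conversion of an algorithm into a circuit. Idle calls make the order of the comparisons and questions in each round independent of their results. There are auxiliary bits, and there is one bit for each token of a balance, telling whether it belongs to the current set. An instruction is one of the following:

- an OR or a NOR of auxiliary bits, written to some other bit;
- a comparison of the current set of a balance;
- a question of order $k$, before which the current sets of the balances of $\Gamma_k$ are made equal to the $U_v$.

2\. *Tokens and pans.* The tokens of the balances become rows. Each auxiliary bit also gets a token, a row of base 4. Certain columns are called *pans*. Each pan has an ordered list of tokens, the last of which is its *marker*.

(a) Each OR or NOR instruction has a pan. Its list consists of the tokens read, followed by the token written. Its base exceeds that of its marker by 2.

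(b) Each balance has a pan of base $\beta_0+4$. Its list consists of the tokens of the balance, followed by an auxiliary token of its own, which receives the results of comparisons. The number $\beta$ is the demand of the pan minus the supply of the marker.

We identify an inner row of $\Gamma_k$ with the marker of its balance, and an inner column with the pan of its balance. The outer rows are further auxiliary tokens, for which bit 1 means side $S$.

Each pan is assigned a new row, its *home*. The inner columns of one game share a home, and every other pan has a home of its own. Tokens and pans are called *light*.

3\. *Acts.* A *box* is a column which belongs to one token and has a new row of its own, its *handle*. Each box has a label 0 or 1. The bit of a token is the label of the box of which it is a child. Labels serve only our description and are not part of the system.

An *act* is given by a list of handles and homes. A *clearing act* introduces a new box for each token, and lists the handles of all boxes introduced so far, the new ones included. In a *working act* some boxes are declared *open*. It lists the handles of all the other boxes introduced so far, and after them some homes.

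We begin with a clearing act. Each instruction then gives a working act followed by a clearing act.

(a) For an OR, a NOR or a comparison, take the corresponding pan. Open all boxes of its marker, and the boxes labelled 1 of the other tokens on its list. List its home. After the clearing act, label the old boxes of the marker 1 and its new box 0. For a NOR do the opposite.

(b) For a question of order $k$, open boxes in the same way for all balances of $\Gamma_k$. Open also the boxes labelled 1 of its outer rows. List the homes of the pans of these balances, the shared home last. After the clearing act, label the old boxes of $o$ with 0.

All other new boxes get the label 1, and all other labels are kept. Number the acts $q=1,\dots,Q$. Act $q$ has a row $G_q$ and two columns $K_q$, $D_q$.

4\. *Bases.* Take an integer $\Lambda=L^{O(1)}$ which is at least 100 times the sum of the number of vertices introduced so far and of the bases of all light vertices. Assign the following bases.

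| box, home | handle | $D_q$ | $K_q$ | $G_q$ |
|---|---|---|---|---|
| $\Lambda$ | $2\Lambda$ | $\Lambda^2$ | $\Lambda^4$ | $\Lambda^4+\Lambda^3$ |

Let $N\ge\Lambda^5$. Add a column $D_0$ of base $3N$, a last column $d=K_0$ of base $2N$, and a last row $s$. Pad with rows and columns of base 1 to the size $N\times N$. The base of $s$ is chosen to make the totals equal. It lies between $4N$ and $6N$.

5\. *Times.* Assign the times $1,\dots,N^2$ in the following order.

(a) The cells joining each home to its pans, each handle to its box, each $G_q$ to $K_q$ and $D_q$, and $s$ to the padding columns.

(b) All cells of column $D_0$, with $(s,D_0)$ last.

(c) For each pan, the cells joining it to the tokens on its list, in the order of the list.

(d) The cells of the games, each game in its own order.

(e) The cells of act $Q$, then those of act $Q-1$, and so on down to act 1, and then $(G_1,d)$. The cells of act $q$ are, in this order:
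- those joining the rows on its list to $D_q$, in the order of the list;
- in a clearing act, those joining each token to its new box;
- the cell $(s,D_q)$;
- the cell $(G_{q+1},K_q)$, if $q<Q$.

(f) The cell $(s,d)$, and after it all remaining cells.

THEOREM 4. *There is $c>0$ such that for every sufficiently large $N$ there are an $N\times N$ matrix $T$ with entries $1,\dots,N^2$ and integers $0\le a_i^0\le6N$, $1\le b_j^0\le6N$ with equal sums, having the following property. Let the $a_i$ be independent and uniform on $[a_i^0,a_i^0+1]$. Let $b_j\in[b_j^0,b_j^0+1]$, $j<N$, be arbitrary fixed numbers, and let $b_N$ make the totals equal.*

*Then $(T,M)$ is almost surely nondegenerate. With probability at least $1-N^{-c}$, Szwarc's method, started by the minimum row method or by the matrix minimum method, makes at least $2^{N^c}$ iterations.*

Proof. Take the system of steps 1–5 with the largest $L$ for which $\Lambda^5\le N$. Then $L=N^{\Omega(1)}$ and $b_N\ge N$.

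A set of vertices which omits $d$ has negative weight if it is nonempty and has no row. If it has a row, its weight has a continuous distribution. Passing to complements, we get nondegeneracy.

*The start.* Both starting methods first saturate the columns of the cells 5(a). Every row other than $s$ sends the rest of its supply to $D_0$, which receives less than $3N$ in this way. Row $s$ completes $D_0$ and supplies $d$. Thus $(s,d)$ is the slowest basic cell and $Z=\{d\}$. The only active cell is $(G_1,d)$.

*The order of the acts.* We check by induction that the following arrangement persists. The descendants of a light vertex are light. A box is a child of its handle. A handle or home is a child of some $D_q$ with $q\ge0$. For $q\ge1$, $K_q$ is a child of $G_q$, $D_q$ is a child of $G_q$ or of $s$, and $G_q$ is a child of $D_0$ or of $K_{q-1}$. While $G_q$ is in $S$, its descendants are just $K_q$ and $D_q$.

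By the choice of $\Lambda$, the loads then satisfy these bounds:

| vertex | load |
|---|---|
| light | at most $\Lambda/100$ |
| box, handle, home | between $\Lambda/2$ and $2\Lambda$ |
| $D_q$, $q\ge1$ | between $\Lambda^2/2$ and $2\Lambda^2$ |
| $G_q$ while in $S$ | at most $\Lambda^3$ |
| $K_q$, $s$, $d$ | at least $\Lambda^4/2$ |

So by (3), when a cell with a light end enters, only light vertices change side. A cell from a handle or home to $D_q$ moves that row under $D_q$. The cell $(s,D_q)$ moves $D_q$ under $s$, and $(G_{q+1},K_q)$ moves $G_{q+1}$ under $K_q$. The cells of 5(a) and 5(b) are never active, except those joining a home to a pan. Thus the arrangement persists and $(s,d)$ stays in the basis.

Say that act $q$ begins when $G_q$ passes to $Z$. During this act no cell of a later act is active, because its column has not yet left $S$. No cell of an earlier act is chosen, because $(s,D_q)$ or $(G_{q+1},K_q)$ is active and faster.

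Hence the rows on the list of act $q$ pass to $Z$ in order. Then, in a clearing act, the cells to the new boxes are used. After each of these iterations the method uses cells of 5(a), (c), (d) until none is active. Finally $D_q$ returns all boxes, handles, homes and light vertices to $S$, and act $q+1$ begins.

*Clearing acts.* We show that after a clearing act every pan is a leaf under its home and every token is a leaf under one of its boxes. This box is the old one if the token was a child of a box when the act began, and the new one otherwise.

The homes stay in $S$. Whenever a pan is in $Z$ its cell 5(a) is active, so no cell of 5(c) or 5(d) enters. A cell from a home to a pan cuts some pan from its parent. A cell to a new box enters only when all boxes introduced so far are in $Z$, and it cuts a token of $S$ from its parent. Therefore no cell between a token and a box leaves the basis.

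Just before $(s,D_q)$ enters, all pans are in $S$ and all tokens are in $Z$. So no token is joined to a pan. Each pan is joined to its home, and each token to exactly one box. The assertion follows.

*OR, NOR and comparisons.* Call a token *exposed* if it is a child of an open box at the start of the working act. When the home passes to $Z$, the tokens in $S$ are exactly the exposed ones.

Only the cells 5(c) of the pan in question can become active among those of 5(a), (c), (d). Indeed, other pans arrive in $Z$ only if the home is shared. In that case no token on their lists and no row of the game is exposed. If the home is not shared, all columns of games are in $S$.

By (3), the exposed tokens pass under the pan one by one as long as their total supply is less than its demand. The first token which does not fit draws the pan to $S$, and the remaining tokens stay where they are. The marker comes last. It therefore remains a child of its box exactly when the total supply of the exposed tokens exceeds the demand of the pan.

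For the pan of a balance this means that the current set has positive excess. For a pan of 2(a) it means that some bit read is 1. Indeed, if the marker has base $\alpha$, the demand lies in $[\alpha+2,\alpha+3]$, and each token read has supply at least 4. After the clearing act the marker thus carries the correct bit, and all other bits are unchanged.

*Questions.* Suppose the current sets $U_v$ are as required in step 1. The cells 5(c) precede those of the game, and the columns of the game arrive in $Z$ together and last. So all balances of $\Gamma_k$ are treated as above before any cell of the game enters.

If $v$ is a row, then $0<w(v)<1$. All of $U_v$ passes under the pan, and the pan passes under the marker. The marker lies in $S$, at the top of a subtree of total weight $w(v)$.

If $v$ is a column, then $w(v)<0$. All of $U_v$ and the marker pass under the pan. The pan lies in $Z$, at the top of a subtree of total weight $w(v)$.

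While these subtrees stay intact, no cell of 5(a) or 5(c) is active. For the homes concerned and the unused tokens are in $Z$, each token used in a balance is on the side of its pan, and all other pans are in $S$.

Cells of the game meet only the tops of the subtrees, so each subtree acts as one vertex of weight $w(v)$. Suppose that, so far, each such vertex has only vertices of lower layers as descendants. By Theorem 1(b) its load is between $\frac34|w(v)|$ and $\frac54|w(v)|$. The outer rows have loads at least 3. Hence the candidate of least load in (3) is the lower end of the entering cell. It becomes a child of the higher end, and the supposition persists.

The method therefore plays $\Gamma_k$ move for move. By Theorem 1(a) it makes at least $4^k$ iterations, and $o$ leaves its box exactly when the answer is yes. After the clearing act, the bit of $o$ is the answer. The only other bits that may change are those of markers of balances, which the program overwrites before it reads them.

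*Conclusion.* Fix the supplies of the markers. By Theorem 3, with probability at least $1-1/L$ all $g$ procedures succeed when their questions are answered correctly. On this event, induction on the instructions shows that the method executes the program. Each question of round $j$ uses sets obtained after round $j-1$, and so is answered correctly.

A single question of the last round takes at least $4^{\lfloor L/J\rfloor}$ iterations. Since $L=N^{\Omega(1)}$, the theorem is proved.

Remark. The demands $b_j$, $j<N$, may be random, provided that they are independent of the supplies. Adding numbers from $[0,1)$ to the times does not change their order, so the times may be perturbed too.

COROLLARY 1. *Let $T$ be as in Theorem 4, and let $\zeta$ be a random vector in $\mathbf R^{2N-1}$ with $\mathbf E\|\zeta\|_1\le\delta$. There are fixed values of $(a_1,\dots,a_N,b_1,\dots,b_{N-1})$ in $[0,6N+1]$ with the following property. After $\zeta$ is added to them and $b_N$ is adjusted, with probability at least $1-N^{-c}-\delta$ the data are positive and the method, started as in Theorem 4, makes at least $2^{N^c}$ iterations. For independent centred Gaussian errors of standard deviation $N^{-2}$ one may take $\delta=2/N$.*

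Proof. Choose a point uniformly in the unit cube of data described in Theorem 4, independently of $\zeta$. Given $\zeta$, the law of their sum is within total variation distance $\|\zeta\|_1$ of the uniform law on the cube. So the bound holds on average over the point, and hence for some point.

COROLLARY 2. *Let $M$ be as in Theorem 4. There are costs in $\{0,1,2\}$ and a numbering of the cells such that the simplex method for the classical transportation problem makes at least $2^{N^c}$ nondegenerate pivots with probability at least $1-N^{-c}$. Here the method starts from the least cost solution and uses Bland's rule or Dantzig's rule, all ties being broken by the least number.*

Proof. Number the cells by their times. Give cost 0 to the cells before $(s,d)$, cost 1 to $(s,d)$, and cost 2 to the others. The initial basis is the same as before. Suppose that $(s,d)$ is basic and all other basic cells have cost 0. Then the potentials are 1 on the rows of $S$, $-1$ on its columns, and 0 on $Z$. Active cells have reduced cost $-1$, and no other reduced cost is negative. Both rules therefore follow (3).

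**4. Example.** We first show how one balance is assembled. Let a pan of demand 5 arrive in $Z$. Let the exposed tokens have supplies 0.62 and 0.35, and let the marker have supply 4.04.

The first two iterations put the two tokens under the pan, whose load falls to 4.38 and then to 4.03. In the third iteration the least loads of candidates are 4.04 and 4.03, so the pan passes under the marker. The four vertices now act as one row of supply 0.01. With a marker of supply 4.02 they would act as one column of demand 0.01.

We next follow the counter of $\Gamma_1$. Six opening quick moves make both levels 1-ready. The remaining moves of the counter are these.

| move | vertex moved | new parent | inner rows of the counter in $Z$ |
|---|---|---|---|
| 1 | $r_2^0$ | $c_2^{01}$ | $r_2^0$ |
| 2 | $r_1^0$ | $c_1^{01}$ | $r_2^0,\ r_1^0$ |
| 3 | $c_1^{01}$ | $r_2^1$ | $r_2^0$ |
| 4 | $r_1^1$ | $c_1^{11}$ | $r_2^0,\ r_1^1$ |
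| 5 | $c_1^{11}$ | $r_2^1$ | $r_2^0$ |
| 6 | $c_2^{01}$ | $r_3^1$ | none |
| 7 | $r_2^1$ | $c_2^{11}$ | $r_2^1,\ r_1^0,\ r_1^1$ |
| 8, 9 | $c_1^{01},\ c_1^{11}$ | $r_2^0$ | $r_2^1$ |
| 10 | $r_1^0$ | $c_1^{00}$ | $r_2^1,\ r_1^0$ |
| 11 | $c_1^{00}$ | $r_2^0$ | $r_2^1$ |
| 12 | $r_1^1$ | $c_1^{10}$ | $r_2^1,\ r_1^1$ |
| 13 | $c_1^{10}$ | $r_2^0$ | $r_2^1$ |
| 14 | $c_2^{11}$ | $r_3^1$ | none |

The four assignments appear after moves 2, 4, 10 and 12. After move 7 both literals of $u_1$ are true, but the quick moves 8 and 9 come before any move of the circuit or of $o$.

### References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, *On simplex pivoting rules and complexity theory*, Proc. IPCO 2014.

[2] D. Avis and V. Chvátal, *Notes on Bland's pivoting rule*, Math. Programming Study 8 (1978), pp. 24-34.

[3] R. G. Bland, *New finite pivoting rules for the simplex method*, Math. Oper. Res. 2 (1977), pp. 103-107.

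[4] A. Blum, A. Kalai and H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM 50 (2003), pp. 506-519.

[5] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, *Smoothed analysis of the successive shortest path algorithm*, SIAM J. Comput. 44 (2015), pp. 1798-1819.

[6] M. Christ and M. Yannakakis, *The smoothed complexity of policy iteration for Markov decision processes*, Proc. STOC 2023.

[7] K. Cornelissen and B. Manthey, *Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm*, Proc. COCOON 2015.

[8] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, Proc. SODA 2015.

[9] J. Fearnley and R. Savani, *The complexity of the simplex method*, Proc. STOC 2015.

[10] A. Flaxman and B. Przydatek, *Solving medium-density subset sum problems in expected polynomial time*, Proc. STACS 2005.

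[11] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, New York 1972.

[12] L. Michel and A. Scott, *Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut*, preprint, 2023.

[13] A. P. Punnen and R. Zhang, *Bottleneck flows in networks*, arXiv:0712.3858.

[14] L. Schuchman, *Dither signals and their effect on quantization noise*, IEEE Trans. Commun. Technol. 12 (1964), pp. 162-165.

[15] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51 (2004), pp. 385-463.

[16] W. Szwarc, *The time transportation problem*, Zastosow. Matem. 8 (1966), pp. 231-242.

[17] D. Wagner, *A generalized birthday problem*, Proc. CRYPTO 2002.

[18] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973), pp. 255-266.

### SUMMARY

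For every large $N$ we construct an $N\times N$ time transportation problem with integer supplies and demands at most $6N$. If every supply is increased by $1/(N+1)$ and the last demand is adjusted, Szwarc's method solves it in $O(N^4)$ iterations. If the supplies are instead increased by independent uniform numbers from $[0,1]$, the method, started by the minimum row method, makes at least $2^{N^c}$ iterations with probability at least $1-N^{-c}$. Here $c>0$ is a small absolute constant. Thus the smoothed complexity of the method is not polynomial. The same bound holds for Bland's rule in the classical transportation problem, with these random supplies, suitable fixed costs and a suitable numbering of the cells, starting from the least cost solution.
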